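# An entanglement threshold for collective criticality in the two-dimensional quantum Stag Hunt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of quantum players can have a thermodynamic phase that requires entanglement. We prove this for Eisert–Wilkens–Lewenstein Stag Hunt encounters on the square lattice, with phase damping, depolarization or amplitude damping acting on the resource. The players use the largest set of channels that contains the phase gates, is closed under composition and gives an exact potential game. This set allows a player to discard the qubit and submit a classical bit.

Suppose that the prior over strategies is phase invariant, has the phase gates in its support, and gives each classical bit at least as much weight as all remaining strategies together. Then a Berezinskii–Kosterlitz–Thouless phase occurs at some level of strategic noise if and only if an explicit quantity $\Delta$ is positive. For payoffs with $2\mathsf P\ge\mathsf S+\mathsf T$, this forces the resource to be entangled. For $2\mathsf P=\mathsf S+\mathsf T$ and the maximal entangler, it is equivalent to entanglement. When decoherence takes $\Delta$ through a simple zero at low strategic noise, the critical phase ends in a single first-order transition. There a Gibbs state with algebraic correlations coexists with one whose correlations decay exponentially.

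## I. Introduction

Logit choice in an exact potential game has a Gibbs stationary law [1,2], so a population of players can be studied as a spin system. Tah [3] applied this to the Eisert–Wilkens–Lewenstein (EWL) Stag Hunt [4], with one noisy encounter on each bond of the square lattice. For the strategies $\mathsf Q=iZ$ and $\mathsf D=iY$, the population is an Ising model, and depolarization moves it through the Onsager point.

That transition does not detect entanglement. At low strategic noise the Ising order survives after the resource has become separable, and Ref. [3] concludes that negativity and collective interaction strength are different things. It leaves other payoffs and larger strategy spaces open.

Two familiar objections to quantum games apply here. A quantum advantage may be an artifact of a strategy set that is not closed under composition [5]. It may also be reproducible without entanglement [6,7]. For two players, entanglement can be certified by a payoff [8,9]. The question of this paper is whether it can be certified by the *phase* of a population.

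The missing option in the $\mathsf Q/\mathsf D$ model is to refuse the resource. A player who may discard the qubit has a reason to keep it only when it outperforms classical coordination. We therefore use channels as strategies [10], and we take the largest composition-closed set of them that contains the phase gates and admits a Gibbs description.

The main results concern noise on the resource and phase-invariant priors that give positive weight to the two classical bits and have the phase gates in their support.

- An explicit quantity $\Delta$ governs the existence of a Berezinskii–Kosterlitz–Thouless (BKT) phase. If $\Delta>0$, that phase occurs at low strategic noise. If $\Delta\le0$ and the prior is balanced (Sec. II C), correlations decay exponentially at *every* level of strategic noise (Theorem 1).
- When $2\mathsf P\ge\mathsf S+\mathsf T$, as in Ref. [3], $\Delta$ is an entanglement witness. For the textbook Stag Hunt with the maximal entangler and a balanced prior, a critical phase exists exactly when the resource is entangled (Corollary 1).
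- At low strategic noise, a simple zero of $\Delta$ produces one first-order transition. Algebraic decay persists up to and including the coexistence point (Theorem 2).

The last statement is the hardest. One of the competing phases is massless, so the cluster expansions of Pirogov–Sinai theory are unavailable. We replace them by a Peierls bound derived from reflection positivity and an entropy inequality.

## II. Theory

### A. Stag Hunt & EWL quantization

Fix payoffs $\mathsf R>\mathsf T\ge\mathsf P>\mathsf S$ and an angle $\Gamma\in(0,\pi/2]$. The referee applies $\mathcal J=e^{-i\Gamma\,Y\otimes Y/2}$ to $|00\rangle$, and noise turns the result into a state $\varrho$. The players apply qubit channels $\Lambda$ and $\Lambda'$. The referee then applies $\mathcal J^\dagger$, measures, and pays the row player $\mathsf R,\mathsf S,\mathsf T,\mathsf P$ for the outcomes $00,01,10,11$.

Put $\sigma=X+iY$ and $\operatorname{Im}A=(A-A^\dagger)/2i$. The entangler commutes with $Z\otimes Z$, and $\mathcal JZ_A\mathcal J^\dagger=\cos\Gamma\,Z_A+\sin\Gamma\,X\otimes Y$. Up to a constant, the row payoff is therefore the expectation in $(\Lambda\otimes\Lambda')(\varrho)$ of

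$$
gZ_A+g'Z_B+J\,Z\otimes Z+\mu\operatorname{Im}(\sigma\otimes\sigma)+\nu\operatorname{Im}(\sigma\otimes\sigma^\dagger),\tag{1}
$$

where

$$
J=\tfrac14(\mathsf{R+P-S-T}),\qquad \mu=\tfrac14(\mathsf{R-P})\sin\Gamma,\qquad \nu=\tfrac14(\mathsf{T-S})\sin\Gamma,
$$

$$
g=\tfrac14(\mathsf{R+S-T-P})\cos\Gamma,\qquad g'=\tfrac14(\mathsf{R-S+T-P})\cos\Gamma .
$$

The numbers $J,\mu,\nu$ are positive. Exchanging the qubits gives the column payoff.

### B. Open-system channel & strategy space

The same channel of strength $p\in[0,1]$ acts on each resource qubit, with the conventions of Ref. [3]. The result is

$$
\varrho=\tfrac14\left[\mathbb I+m(Z_A+Z_B)+\tau\,Z\otimes Z+t\operatorname{Im}(\sigma\otimes\sigma)\right].\tag{2}
$$

| channel | $m$ | $\tau$ | $t$ |
|---|---|---|---|
| phase damping | $\cos\Gamma$ | $1$ | $(1-p)\sin\Gamma$ |
| depolarizing | $(1-p)\cos\Gamma$ | $(1-p)^2$ | $(1-p)^2\sin\Gamma$ |
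| amplitude damping | $p+(1-p)\cos\Gamma$ | $1-2p(1-p)(1-\cos\Gamma)$ | $(1-p)\sin\Gamma$ |

Both $t$ and $\chi=\tau-m^2$ are nonnegative, and both are positive for $p<1$. The only eigenvalue of the partial transpose that can be negative is $-\mathfrak n$, where

$$
\mathfrak n=\tfrac12t-\tfrac14(1-\tau).
$$

Thus $\varrho$ is entangled exactly when $\mathfrak n>0$ [11], and $\mathfrak n$ is then its negativity.

A *phase gate* is conjugation by $e^{i\alpha Z}$. The strategies $\mathsf C=\mathbb I$ and $\mathsf Q$ are examples. The two *resets* discard the qubit and submit $|0\rangle$ or $|1\rangle$. Our strategy space is

$$
\mathcal S=\{\text{channels }\Lambda:\ \Lambda^\dagger(\sigma)=\lambda\sigma\text{ for some }\lambda\in\mathbb C\}.\tag{3}
$$

It is compact, convex and closed under composition. It contains every measurement followed by the submission of a classical bit. It also contains every phase-covariant channel, and hence everything a player can do without sharing a phase reference with the referee [12]. Proposition 1 shows that it cannot be enlarged.

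An element of $\mathcal S$ is specified by $\lambda$ together with

$$
\Lambda^\dagger(Z)=u+wZ+\tfrac12\left(e^{-i\pi/4}\kappa\,\sigma+\text{h.c.}\right),\qquad u,w\in\mathbb R,\ \kappa\in\mathbb C.
$$

Let $s_0,s_1$ be the probabilities that $\Lambda$ flips the inputs $|0\rangle,|1\rangle$, so that $u=s_1-s_0$ and $w=1-s_0-s_1$. We write

$$
y=u+mw,\qquad r=|\lambda|,\qquad k=|\kappa|,\qquad d=1-r,
$$

and call $\zeta=(s_0,s_1,r,k)$ the *moduli* of $\Lambda$.

### C. From pair potential to 2D Gibbs population

Logit choice over a continuum needs a prior $\pi$, which is a probability measure on $\mathcal S$. We call $\pi$ *admissible* if:

- it is invariant under composition with phase gates on either side;
- its support contains the identity;
- both resets have positive weight. We denote the smaller weight by $\pi_0$.

An admissible prior is *balanced* if all non-reset strategies together have weight at most $\pi_0$. One example gives weight $1/3$ to each reset and spreads the remaining $1/3$ uniformly over $\mathcal S$. Under an admissible prior, the phases of $\lambda$ and $\kappa$ are independent and uniform given the moduli.

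Take a square torus of even side $L$, with $N=L^2$ sites and an independent encounter on each bond. Each player uses one strategy on all four bonds. With the pair potential $\Phi$ of Proposition 1, the stationary law of logit choice is

$$
d\mathbb P\ \propto\ \exp\Big(\beta\sum_{\langle ij\rangle}\Phi(\Lambda_i,\Lambda_j)\Big)\prod_i d\pi(\Lambda_i).\tag{4}
$$

Here $\beta^{-1}$ is the strategic noise. A *limit state* is any weak subsequential limit as $L\to\infty$.

## III. Exact channel-dependent interaction

### A. The largest potential game

**Proposition 1.** *On $\mathcal S$ the game has the exact potential*

$$
\Phi(\Lambda,\Lambda')=g(y+y')+J\left[yy'+\chi ww'+t\operatorname{Re}(\kappa\kappa')\right]+2\mu t\operatorname{Re}(\lambda\lambda').\tag{5}
$$

*Conversely, let $p<1$. Any set of channels that contains the phase gates, is closed under composition and gives an exact potential game is contained in $\mathcal S$.*

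*Proof.* In the state (2), $\langle\sigma\otimes\sigma\rangle=2it$ and $\langle\sigma\otimes\sigma^\dagger\rangle=0$. Products containing exactly one factor $\sigma$ or $\sigma^\dagger$ have zero mean. By (1), the row payoff on $\mathcal S$ is $\Phi+(g'-g)y'$ plus a constant. The extra term depends only on the opponent, so $\Phi$ is an exact potential.

For the converse, put $\omega(\Lambda,\Lambda')=\operatorname{Tr}\varrho\,[\Lambda^\dagger(\sigma)\otimes\Lambda'^\dagger(\sigma)^\dagger]$. In a potential game, the difference of the two payoffs has the form $f(\Lambda)+f'(\Lambda')$. By (1), so does $\operatorname{Im}\omega$. Following either strategy by $\mathsf Q$ reverses the sign of $\omega$. The alternating sum over the four resulting pairs gives $4\operatorname{Im}\omega=0$. Following $\Lambda$ by an arbitrary phase gate then gives $\omega=0$.

Write $\Lambda^\dagger(\sigma)=\alpha+\alpha'Z+\lambda\sigma+\tilde\lambda\sigma^\dagger$. From $\omega(\Lambda,\mathrm{id})=-2it\tilde\lambda$ we get $\tilde\lambda=0$. Then $\omega(\Lambda,\Lambda)=|\alpha+m\alpha'|^2+\chi|\alpha'|^2$ gives $\alpha=\alpha'=0$. ∎

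In particular, for $p<1$ the full $SU(2)$ game has no exact potential. The coherent flip $\mathsf D$ lies outside $\mathcal S$, and the resets take over the role of the classical actions.

### B. Closed-form spin structure

From now on we conjugate $\lambda$ and $\kappa$ on the odd sublattice, which preserves $\pi$. Define

$$
F=\left(\sqrt J\,y,\ \sqrt{J\chi}\,w,\ \sqrt{Jt}\,\kappa,\ \sqrt{2\mu t}\,\lambda\right)\in\mathbb R^6,\qquad v=2gy+|F|^2 .
$$

Then

$$
\Phi_{ij}=g(y_i+y_j)+F_i\cdot F_j=\tfrac12(v_i+v_j)-\tfrac12|F_i-F_j|^2.\tag{6}
$$

Given the moduli, the phases of $\lambda$ and of $\kappa$ form two independent ferromagnetic XY models. Their couplings are $2\beta\mu t\,r_ir_j$ and $\beta Jt\,k_ik_j$.

The better reset has $v=v_c=J+2|g|$. A phase gate has $v=v_q=2gm+J\tau+2\mu t$. The advantage of keeping the resource is

$$
\Delta(p)=v_q-v_c=2\mu t-J(1-\tau)-2(|g|-gm).\tag{7}
$$

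### C. Channel → criticality criteria

The strategic correlation function is $G(x)=\operatorname{Re}\langle\lambda_0\bar\lambda_x\rangle$, and $|x|$ denotes the sup norm. We call a state *critical* if $G$ lies between two decaying power laws. The two behaviors that occur are, for $x\neq0$,

$$
c\,|x|^{-\eta}\le G(x)\le C_\beta\,|x|^{-c'/\beta},\tag{8}
$$

$$
0\le G(x)\le14\,(9/10)^{|x|}.\tag{9}
$$

The positive constants $c,c',C_\beta$ do not depend on $x$ or $p$. The payoffs, $\Gamma$, the channel type and an admissible prior are fixed throughout.

**Theorem 1.**

(a) *If $\Delta(p)>0$, then for each $\eta>0$ and all sufficiently large $\beta$, every limit state satisfies (8).*

(b) *If $\Delta(p)\le0$ and the prior is balanced, then for every $\beta\ge0$, every limit state satisfies (9). The same bound holds with $\kappa$ in place of $\lambda$.*

**Corollary 1.** *Let the prior be balanced and $2\mathsf P\ge\mathsf S+\mathsf T$. If a limit state is critical for some $\beta$, then $\varrho$ is entangled. If moreover $2\mathsf P=\mathsf S+\mathsf T$ and $\Gamma=\pi/2$, then a critical limit state exists for some $\beta$ if and only if $\varrho$ is entangled.*

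*Proof.* Equation (7) can be written as

$$
\Delta=4J\mathfrak n-2(J-\mu)t-2(|g|-gm),
$$

and $J-\mu\ge(2\mathsf P-\mathsf S-\mathsf T)/4$. Hence $\Delta\le4J\mathfrak n$, with equality in the second case. Now apply Theorem 1. ∎

**Theorem 2.** *Let $\mathcal I\subset[0,1]$ be a closed interval on which $\Delta$ has exactly one zero $p_0$. Assume that $p_0$ is interior and $\Delta'(p_0)<0$. For each $\eta\in(0,1/2)$ and all sufficiently large $\beta$, there is $p_t(\beta)\in[p_0-\eta,p_0)$ with the following properties.*

(i) *For $p\in\mathcal I$ with $p<p_t$, every limit state has $G(0)\ge1-\eta$ and satisfies (8).*

(ii) *For $p\in\mathcal I$ with $p>p_t$, every limit state has $G(0)\le\eta$ and satisfies (9).*

(iii) *At $p=p_t$ there are two translation-invariant Gibbs states, one with the bounds in (i) and one with the bounds in (ii). The free energy is not differentiable in $p$ at $p_t$.*

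Properties (i) and (ii) determine $p_t$, so $p_t(\beta)\to p_0$ as $\beta\to\infty$. Theorem 2 does not need a balanced prior.

## IV. Reflection-positivity technique

### A. One-site estimates

Let $v_*=\max(v_c,v_q)$ and define the bond energy $E_{ij}=v_*-\Phi_{ij}$. Let $\bar E(\zeta,\zeta')$ be its value when the phases at the two ends agree. Writing $\mathbf 1$ for the moduli of a phase gate, set

$$
\mathcal D(\zeta,\zeta')=\bar E(\zeta,\zeta')-\bar E(\mathbf 1,\zeta').
$$

Let $\mathcal A$ be the set of non-reset strategies with $\max(s_0,s_1)\ge1/2$. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) $s_0,s_1\le2d$ *and* $k\le4d$.

(b) $v\le v_c+\Delta r^2$. *In particular, $\max v=v_*$ and $E_{ij}\ge0$.*

(c) *If $p<1$ and $\Delta<\min(2\mu t,J\chi/2)$, then $v<v_c$ on $\mathcal A$, and every maximizer of $v$ is a phase gate or a reset.*

(d) *For each $p_1<1$ there are $\epsilon_0,c_0,C_1>0$ and $\delta_0\in(0,1/2]$ with the following property. If $p\le p_1$ and $\Delta(p)\ge-\epsilon_0$, then $\mathcal D(\zeta,\zeta')\le C_1d$ always, and $\mathcal D(\zeta,\zeta')\ge c_0d$ whenever $d'\le\delta_0$.*

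Define $\mathcal Z=\int e^{-\beta\sum E_{ij}}\,d\pi^{\otimes N}$. There is $\epsilon_\beta$, tending to zero as $\beta\to\infty$, such that for all $p$ and $L$,

$$
e^{-\beta\epsilon_\beta N}\le\mathcal Z\le1.\tag{10}
$$

Indeed, $\mathcal Z\ge\pi_0^N$ when $\Delta\le0$. When $\Delta\ge0$, restrict every site to $|\lambda-1|\le h$. This set has positive prior weight, and $E_{ij}=O(h)$ on it by Lemma 1(a). Since $h$ is arbitrary, (10) follows.

For $\delta\in(0,1/4]$, we use two disjoint events that do not depend on $p$:

$$
\mathcal Q=\Big\{\frac1{2N}\sum_{\langle ij\rangle}\big(1-\operatorname{Re}\lambda_i\bar\lambda_j\big)\le\delta\Big\},\qquad
\mathcal R=\{\text{at least }(1-\delta)N\text{ sites play a reset}\}.
$$

On $\mathcal Q$, the spatial average of $d$ is at most $\delta$, and that of $r^2$ is at least $1-\delta$.

If $\Delta>0$, then (6), Lemma 1(b) and $\Delta\le2\mu t$ give

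$$
E_{ij}\ge\tfrac12\Delta(2-r_i^2-r_j^2)+\mu t|\lambda_i-\lambda_j|^2\ge\Delta\big(1-\operatorname{Re}\lambda_i\bar\lambda_j\big).
$$

Consequently,

$$
\mathbb P(\mathcal Q^c)\le e^{-\beta N(2\Delta\delta-\epsilon_\beta)}.\tag{11}
$$

### B. Chessboard estimates & XY inequalities

The kernel $e^{\beta F\cdot F'}$ is positive definite. Hence $\mathbb P$ is reflection positive across lines that bisect bonds. Like any symmetric nearest-neighbor model, it is also reflection positive across lines of sites. The chessboard estimate [13,14] therefore applies in two forms.

For bounded nonnegative one-site functions,

$$
\Big\langle\prod_if_i(\Lambda_i)\Big\rangle\le\prod_i\|f_i\|,\qquad \|f\|=\Big\langle\prod_if(\Lambda_i)\Big\rangle^{1/N}.\tag{12}
$$

For a plaquette $\square$, let $E_\square$ be half the sum of its four bond energies. For any set $A$ of plaquettes,

$$
\Big\langle\exp\Big(\beta\sum_{\square\in A}E_\square\Big)\Big\rangle\le\mathcal Z^{-|A|/N}.\tag{13}
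$$

By (6), $\sum\Phi_{ij}\le2\sum v_i$. Comparing with the configuration in which everyone plays the better reset gives

$$
\|f\|\le\pi_0^{-1}\int f\,e^{2\beta(v-v_c)}\,d\pi.\tag{14}
$$

We also use four facts about XY models with couplings $K_e\ge0$. Let $G^{XY}_{K,L}$ be the two-point function on the torus with uniform coupling $K$.

**(X1)** Expectations of characters are nonnegative and nondecreasing in the couplings [15].

**(X2)** For each $\eta>0$ there are $K,c>0$ with $\liminf_LG^{XY}_{K,L}(x)\ge c|x|^{-\eta}$ [16]. For $K\ge1$, $\limsup_LG^{XY}_{K,L}(x)\le C_K|x|^{-c/K}$ [17].

**(X3)** The two-point function is at most that of the Ising model with couplings $K_e/2$ [18]. It is therefore at most $\sum_\gamma\prod_{e\in\gamma}\tanh(K_e/2)$, summed over self-avoiding paths between the two points [19].

**(X4)** For each $K$ there is $\epsilon>0$, independent of $L$, with the following property. Delete sites independently with probability $2\epsilon$, and put coupling $K+1$ on the remaining bonds. The averaged two-point function is then at least $G^{XY}_{K,L}$. This comparison is due to Pei [20], sharpening Dario and Garban [21]. Appendix B gives a short proof.

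### C. A Peierls bound valid at coexistence

Fix $p_1<1$ and the constants of Lemma 1(d), and require

$$
\delta\le\min\{\delta_0/4,\ c_0\delta_0/(2C_1)\}.\tag{15}
$$

Call a site *good* if $d\le\delta_0$ and *bad* otherwise. For a set $H$ of sites, let $\partial H$ be the set of bonds between $H$ and its complement.

**Lemma 2.** *There are $c_2,\beta_0>0$ with the following property. Suppose that $\beta\ge\beta_0$, $p\le p_1$, $\Delta(p)\ge-\epsilon_0$ and $\mathbb P(\mathcal Q)\ge1/2$. Let $H$ be any set of sites. Condition on the moduli outside $H$, with all outer endpoints of $\partial H$ good. Then the probability that all inner endpoints of $\partial H$ are bad is at most $e^{-c_2\beta|\partial H|}$.*

*Proof.* Put $n=|\partial H|$, which we may assume is positive.

*Decoupling the phases.* Fix all moduli. Switching on the bonds of $\partial H$ multiplies the integral over phases by

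$$
\prod_{\partial H}e^{-\beta\bar E(\zeta_i,\zeta_j)}\cdot\Big\langle\prod e^{-K_e(1-\cos\nabla_e\varphi)}\Big\rangle_{\rm decoupled}.
$$

The second product has two factors per bond, one for each XY model. Expand each factor in its Fourier series, whose coefficients are nonnegative. By (X1), the bracket is at least the constant term $\prod e^{-K_e}I_0(K_e)$, where $I_0$ is the modified Bessel function. The bracket therefore lies between $(C\beta)^{-n}$ and $1$.

The factors $e^{-\beta\bar E(\mathbf 1,\zeta_j)}$ cancel in the conditional probability. By Lemma 1(d), that probability is at most

$$
(C\beta)^n\,e^{-\beta c_0\delta_0n}\,\mathcal Z_H/\mathcal Z_H',\tag{16}
$$

where

$$
\mathcal Z_H=\int e^{-\beta E_H}d\pi^{\otimes H},\qquad
\mathcal Z'_H=\int e^{-\beta E_H-\beta C_1\sum_{\partial H}d_i}\,d\pi^{\otimes H}.
$$

Here $E_H$ is the total energy of the bonds inside $H$, and $i$ is the inner endpoint of each boundary bond.

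*Upper bound on $\mathcal Z_H$.* A plaquette that meets both $H$ and its complement contains at least two bonds of $\partial H$, so there are at most $n$ such plaquettes. Hence $H$ contains $n_H\ge|H|-n$ whole plaquettes. Using $E_{ij}\ge0$, (13) and (10),

$$
\mathcal Z_H\le\mathcal Z\Big\langle\exp\Big(\beta\sum_{\square\not\subset H}E_\square\Big)\Big\rangle\le\mathcal Z^{n_H/N}\le\mathcal Z^{|H|/N}e^{\beta\epsilon_\beta n}.\tag{17}
$$

*Lower bound on $\mathcal Z_H'$.* The measure $\tilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal Q)$ has all the symmetries of the torus. Under it, every bond has the same mean energy $\bar e\ge0$, and every $d_i$ has mean at most $\delta$.

Let $\mathrm{Ent}(H)$ be the relative entropy of its marginal on $H$ with respect to $\pi^{\otimes H}$. For the whole torus $\mathbb T$,

$$
\mathrm{Ent}(\mathbb T)=-2\beta N\bar e-\log[\mathcal Z\,\mathbb P(\mathcal Q)].
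$$

Shearer's inequality for a product reference measure [22] states that $\sum_a\mathrm{Ent}(H_a)\le\ell\,\mathrm{Ent}(\mathbb T)$ if every site lies in exactly $\ell$ of the sets $H_a$. Applied to the $N$ translates of $H$, it gives $\mathrm{Ent}(H)\le(|H|/N)\,\mathrm{Ent}(\mathbb T)$.

The set $H$ contains at most $2|H|$ bonds. The Gibbs variational principle now gives

$$
\log\mathcal Z'_H\ge-2\beta|H|\bar e-\beta C_1\delta n-\mathrm{Ent}(H)\ge\frac{|H|}N\log\mathcal Z-\log2-\beta C_1\delta n.\tag{18}
$$

The volume terms in (17) and (18) cancel exactly. By (15), the quantity (16) is at most $2(C\beta)^ne^{-\beta(c_0\delta_0/2-\epsilon_\beta)n}$. This proves the lemma with $c_2=c_0\delta_0/4$. ∎

## V. Results & Discussion

### A. The critical phase

Near coexistence a large bad region costs only its perimeter, so we do not compare the set of all good sites with percolation. We compare only the cluster of the origin, which never sees the inside of such a region.

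**Proposition 2.** *For each $K$ and all sufficiently large $\beta$, the hypotheses of Lemma 2 imply $G_L(x)\ge\frac1{16}G^{XY}_{K,L}(x)$ for $x\neq0$. Here $G_L$ is the correlation function on the torus. The threshold for $\beta$ does not depend on $L$ or on $p\le p_1$.*

*Proof.* Take $\epsilon\le1/4$ from (X4). Mark each site independently with probability $\epsilon$. Call a site *open* if it is good and unmarked, and *closed* otherwise. The origin is open with probability at least $(1-\epsilon)\cdot\frac12\cdot(1-\delta/\delta_0)\ge1/4$.

On that event, explore its open cluster one neighboring site at a time, revealing only whether the site is open. A history $\mathfrak h$ consists of a connected open set $O\ni0$ and a set $B$ of closed neighbors of $O$. Let $z$ be the next site to be examined. We claim that

$$
\mathbb P(z\text{ is bad}\mid\mathfrak h)\le\epsilon.\tag{19}
$$

Suppose that $z$ is bad. Remove the cluster of *good* sites containing the origin, and let $H$ be the remaining component that contains $z$. Both $H$ and its complement are connected, and $H\cap O=\emptyset$. Moreover the following event $\mathcal E_H$ occurs: all outer endpoints of $\partial H$ are good and all inner endpoints are bad. Every site of $B\cap H$ is adjacent to $O$, so $|B\cap H|\le|\partial H|$.

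Fix such a set $H$, and let $\mathfrak h'$ be the part of the history concerning sites outside $H$. Lemma 2 gives

$$
\mathbb P(\mathfrak h\cap\mathcal E_H)\le\mathbb P(\mathfrak h'\cap\mathcal E_H)\le e^{-c_2\beta|\partial H|}\,\mathbb P(\mathfrak h').
$$

Marking every site of $B\cap H$ gives $\mathbb P(\mathfrak h)\ge\epsilon^{|\partial H|}\,\mathbb P(\mathfrak h')$.

The number of possible sets $H$ with $|\partial H|=n$ is at most $C_0^n$, for an absolute constant $C_0$. To see this, note that $\partial H$ is a minimal cut containing a bond at $z$. Each connected component of its dual is a cycle modulo 2. If one component is null-homologous, it is the whole cut, by minimality. Otherwise every component has at least $L$ bonds, which pays for the choice of its position.

The left side of (19) is thus at most $\sum_{n\ge1}(C_0e^{-c_2\beta}/\epsilon)^n$, and (19) follows for large $\beta$.

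Each examined site is therefore open with conditional probability at least $1-2\epsilon$. Thin each answer so that this probability is exactly $1-2\epsilon$, and sample the unexamined sites independently. This produces a Bernoulli site percolation whose cluster at the origin is contained in the open cluster.

Bonds between good sites have coupling at least $\beta\mu t/2$, which exceeds $K+1$ for large $\beta$. Also $r_0r_x\ge1/4$ when $0$ and $x$ are good. Condition on the moduli and marks, and apply (X1) and (X4). The result is $G_L(x)\ge\frac14\cdot\frac14\,G^{XY}_{K,L}(x)$. ∎

*Proof of Theorem 1(a).* Since $\Delta>0$, we have $t>0$ and so $p<1$. Take $p_1=p$. By (11), $\mathbb P(\mathcal Q)\to1$ as $L\to\infty$ when $\beta$ is large. Proposition 2 and (X2) give the lower bound in (8). All couplings of the $\lambda$ phases are at most $2\beta\mu$, so (X1) and (X2) give the upper bound. ∎

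### B. Exponential decay at every strategic noise

Put $K=2\beta\mu t$, $a=\sqrt K\,r$ and

$$
\vartheta=\pi_0^{-1}\int_{\lambda\ne0}e^{2\beta\Delta r^2}\,d\pi .
$$

**Proposition 3.** *For all $p$ and $\beta$, $\limsup_L\|a\|\le\vartheta/2$. If $\vartheta\le1$, every limit state satisfies (9).*

*Proof.* We use the one-variable bounds

$$
\sqrt z\,e^{-z}I_0(z)\le\tfrac12,\qquad \tanh z\le\tfrac45\sqrt z\qquad(z\ge0).
$$

The best constants are about $0.469$ and $0.763$.

By (6) and Lemma 1(b),

$$
\beta\sum\Phi_{ij}\le2\beta Nv_c+2\beta\Delta\sum_ir_i^2-\frac K2\sum_{\langle ij\rangle}|\lambda_i-\lambda_j|^2 .
$$

In the last sum, keep only the bonds of a Hamiltonian path, and integrate over the phases. Each retained bond contributes

$$
e^{-(a_i^2+a_j^2)/2}I_0(a_ia_j)\le e^{-a_ia_j}I_0(a_ia_j).
$$

Also $\prod_ia_i\le\sqrt K\prod_{\rm path}\sqrt{a_ia_j}$, and this product vanishes unless every $\lambda_i$ is nonzero. The normalization in (4) is at least $\pi_0^Ne^{2\beta Nv_c}$. Hence $\|a\|^N\le\sqrt K\,2^{-(N-1)}\vartheta^N$, which is the first claim.

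Next apply (X3) given the moduli. Each bond of a path contributes at most $\frac4{5\sqrt2}\sqrt{a_ia_j}$. By (12) and $\|\sqrt a\|\le\|a\|^{1/2}$, a path of $n$ bonds has mean weight at most $\big(\frac4{5\sqrt2}\|a\|\big)^n$. If $\vartheta\le1$, this is at most $0.3^n$ for large $L$. Therefore

$$
G(x)\le\sum_{n\ge|x|}4\cdot3^{n-1}\,0.3^n\le14\,(9/10)^{|x|}.
$$

Nonnegativity follows from (X1). ∎

*Proof of Theorem 1(b).* A balanced prior and $\Delta\le0$ give $\vartheta\le1$. For $\kappa$, repeat the proof with $K=\beta Jt$ and $a=\sqrt K\,k$, using $v\le v_c$ and $\pi(\kappa\ne0)\le\pi_0$. ∎

### C. Transition point: uniqueness & coexistence

Assume the hypotheses of Theorem 2, and take $p_1=(1+p_0)/2$. Choose a closed neighborhood $U\subset\mathcal I\cap[0,p_1]$ of $p_0$, independent of $\beta$, on which:

- $\Delta'\le-c_3$ for some $c_3>0$;
- $\Delta\ge-\epsilon_0$;
- the hypothesis of Lemma 1(c) holds.

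**Lemma 3.** *Fix $\delta$. For all sufficiently large $\beta$ and all $p\in U$, $\mathbb P(\mathcal Q\cup\mathcal R)\to1$ as $L\to\infty$. If $\mathbb P(\mathcal Q)\to0$, then every limit state satisfies (9).*

*Proof.* Call a plaquette *coherent* if $1-\operatorname{Re}\lambda_i\bar\lambda_j\le\delta/2$ on its four bonds. Call it *classical* if its four corners are resets, and *defective* if it is neither. A coherent plaquette cannot share a corner with a classical one.

There is $\delta_1>0$ such that, for all $p\in U$, every defective plaquette has $E_\square>\delta_1$ or a corner in $\mathcal A$. Otherwise, by compactness, a sequence of defective plaquettes with no corner in $\mathcal A$ would converge to one of zero energy. By (6) and Lemma 1(c), the limit consists of four equal phase gates or of four resets. In the first case the sequence is eventually coherent. In the second it is eventually classical, since every non-reset strategy near a reset lies in $\mathcal A$. Both are contradictions.

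By (14), Lemma 1(c) and Dini's theorem, $\|\mathbf 1_{\mathcal A}\|\to0$ as $\beta\to\infty$, uniformly in $L$ and $p\in U$.

Suppose that $n$ given plaquettes are all defective. Then either at least $n/2$ of them have $E_\square>\delta_1$, or at least $n/8$ of their corners lie in $\mathcal A$. By (10), (12) and (13), this has probability at most

$$
2^ne^{-\beta(\delta_1-\epsilon_\beta)n/2}+2^{4n}\|\mathbf 1_{\mathcal A}\|^{n/8}\le\epsilon^n,
$$

where $\epsilon\to0$ as $\beta\to\infty$.

Consider the connected components $\gamma$ of the union of the closed defective plaquettes. At most $C^n$ connected sets of $n$ plaquettes contain a given plaquette. So, with probability tending to one, every component has $|\gamma|<L/2$ plaquettes. Such a component lies in a square of side $|\gamma|$. Its *hull*, obtained by filling its holes, has at most $|\gamma|^2$ plaquettes.

Expanding the product over components, and summing over connected sets with $|\gamma|<L/2$, gives for small $\epsilon$

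$$
\Big\langle\exp\sum_\gamma\frac{|\gamma|^2}L\Big\rangle\le\prod_\gamma\Big[1+\epsilon^{|\gamma|}\big(e^{|\gamma|^2/L}-1\big)\Big]\le\exp\Big(L\sum_{n\ge1}n^2(eC\epsilon)^n\Big)\le e^{\delta L/8}.
$$

With probability tending to one, the hulls therefore cover at most $\delta N/4$ plaquettes.

The maximal hulls are disjoint, contractible closed sets, so their complement is connected. The plaquettes outside the hulls are thus all coherent or all classical. The first case implies $\mathcal Q$ and the second implies $\mathcal R$.

Finally, $G_L(x)$ is at most the probability that $0$ and $x$ are joined by a path of sites with $\lambda\ne0$. In the classical case such a path lies in a single hull. If $\mathbb P(\mathcal Q)\to0$, it follows that

$$
G(x)\le\sum_{n\ge|x|}4n^2(C\epsilon)^n,
$$

which gives (9) for small $\epsilon$. ∎

*Proof of Theorem 2.* On a bond between two resets, $\partial_p\Phi_{ij}=0$. By Lemma 1(a), every bond satisfies

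$$
|\partial_p\Phi_{ij}-\Delta'(p)|\le C\big(1-\operatorname{Re}\lambda_i\bar\lambda_j\big).
$$

Choose $\delta\le\eta$ satisfying (15), and so small that the bond average of $\partial_p\Phi_{ij}$ is within $c_3/4$ of $\Delta'(p)$ on $\mathcal Q$, and within $c_3/4$ of zero on $\mathcal R$. Then the function

$$
\ell_L(p)=\log\frac{\mathbb P(\mathcal Q)}{\mathbb P(\mathcal R)}
$$

satisfies

$$
-C\beta N\le\ell_L'(p)\le-c_3\beta N\qquad(p\in U).\tag{20}
$$

*Locating the zero of $\ell_L$.* Choose $\eta'\in(0,\eta]$ with $p_0-\eta'$ interior to $U$. For large $\beta$, (11) gives $\mathbb P(\mathcal Q)\to1$ for every $p\in\mathcal I$ with $p\le p_0-\eta'$.

At $p=p_0$ we have $\vartheta\le1/\pi_0$. For large $L$, Proposition 3 gives $\|\mathbf 1_{r\ge1/2}\|\le2/(\pi_0\sqrt{2\beta\mu t})$. On $\mathcal Q$, at least half the sites have $r\ge1/2$. So for large $\beta$, (12) gives

$$
\mathbb P(\mathcal Q)\le2^N\|\mathbf 1_{r\ge1/2}\|^{N/2}\le e^{-N}.
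$$

With Lemma 3, this yields $\ell_L(p_0)\le-N/2$ for large $L$.

Thus $\ell_L$ has a unique zero $p_L\in[p_0-\eta',\,p_0-1/(2C\beta)]$. Suppose that $p_L\to p_t$ along a subsequence. By (20) and Lemma 3, along that subsequence and for $p\in U$,

$$
\mathbb P(\mathcal Q)\to1\ \text{ if }p<p_t,\qquad \mathbb P(\mathcal R)\to1\ \text{ if }p>p_t.\tag{21}
$$

*Convergence of $p_L$.* The free energy

$$
f(p)=\lim_{L\to\infty}\frac1{2\beta N}\log\int e^{\beta\sum\Phi_{ij}}\,d\pi^{\otimes N}
$$

exists along the full sequence, because the interaction is bounded and of finite range. Its finite-volume derivative is $\langle\partial_p\Phi_{ij}\rangle$. By (21), the difference quotients of $f$ in $U$ are at most $-3c_3/4$ to the left of $p_t$, and at least $-c_3/4$ to its right.

This property determines $p_t$. Hence $p_L\to p_t$ and (21) hold along the full sequence, and $f$ is not differentiable at $p_t$.

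*Part (i).* For every $p\in\mathcal I$ below $p_t$, we now have $\mathbb P(\mathcal Q)\to1$. Hence $G(0)\ge1-\delta$. Proposition 2, (X1) and (X2) give (8).

*Part (ii).* For $p\in U$ above $p_t$, use (21) and Lemma 3. On the part of $\mathcal I$ to the right of $U$, $\Delta$ is bounded above by a negative constant. There $\vartheta\to0$ uniformly as $\beta\to\infty$. Proposition 3 gives (9), and (12) and (14) give $G(0)\le\vartheta\le\eta$.

*Part (iii).* Take weak limits of limit states as $p\uparrow p_t$ and as $p\downarrow p_t$. The interaction is jointly continuous in $p$ and the strategies, so both limits are translation-invariant Gibbs states at $p_t$. They inherit the bounds in (i) and (ii), which are uniform in $p$. ∎

### D. Explicit thresholds & role of entanglement

The payoffs $(\mathsf{R,S,T,P})=(4,0,3,2)$ of Ref. [3] satisfy $2\mathsf P\ge\mathsf S+\mathsf T$, and

$$
\Delta=t\sin\Gamma-\tfrac34(1-\tau)-\tfrac12(1+m)\cos\Gamma .
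$$

Without noise, $\Delta>0$ exactly when $\cos\Gamma<2/3$. For $0<\cos\Gamma<2/3$ and each of the three channels, $\Delta$ is convex in $p$, positive at $0$ and negative at $1$. Theorem 2 then applies on all of $[0,1]$.

The textbook payoffs $(4,1,3,2)$ satisfy $2\mathsf P=\mathsf S+\mathsf T$. At $\Gamma=\pi/2$ the two games compare as follows.

| channel | $\Delta>0$ for $(4,0,3,2)$ | $\Delta>0$ for $(4,1,3,2)$ | $\varrho$ entangled |
|---|---|---|---|
| phase damping | $p<1$ | $p<1$ | $p<1$ |
| depolarizing | $p<1-\sqrt{3/7}$ | $p<1-1/\sqrt3$ | $p<1-1/\sqrt3$ |
| amplitude damping | $p<2/3$ | $p<1$ | $p<1$ |

For the textbook game under depolarization, the first-order point $p_t(\beta)$ therefore converges from below to the separability threshold of the Werner state.

### E. Relation to previous quantum game and lattice works

The lattice construction and the channel conventions are those of Tah [3]. Channels as strategies go back to Eisert and Wilkens [10]. Payoffs that certify entanglement appear in Buscemi's games [8] and in Xu's recent construction [9]. Those are two-player statements, whereas Corollary 1 concerns the decay of correlations in an infinite population.

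For a prior supported on resets and phase gates, (6) describes a lattice gas of plane rotators. First-order transitions in such gases were proved by Chayes, Shlosman and Zagrebnov [23] and, in two dimensions, by van Enter, Romano and Zagrebnov [24]. The chessboard argument of Lemma 3 belongs to this tradition; see also Ref. [25].

BKT phases with fluctuating couplings were established by Dunlop [26], and by Gruber, Tamura and Zagrebnov [27] at high density. Garban and de Montgolfier [28] combine domination by percolation with the theorem of Dario and Garban [21] for perturbed Heisenberg models. The last step of Proposition 2 is of the same kind.

A direct first-order transition into a BKT phase has been seen in simulations of rotator gases [29]. We know of no earlier proof that the dense phase is algebraic at the coexistence point. Lemma 2 and the exploration in Proposition 2 supply that step. The hypothesis $\mathbb P(\mathcal Q)\ge1/2$ plays the role that stability of a phase plays in Zahradník's form of Pirogov–Sinai theory [30].

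## VI. Conclusion

Once players may discard their qubits, entanglement has a collective signature. For a balanced prior, the sign of $\Delta$ decides whether the population has a critical phase at any strategic noise. That phase requires an entangled resource when $2\mathsf P\ge\mathsf S+\mathsf T$. For the textbook game with the maximal entangler, entanglement is also sufficient. At low strategic noise, the phase ends in a single first-order transition near a simple zero of $\Delta$.

The population itself remains a classical Gibbs system, and the certification assumes that the referee implements the stated circuit. The theorems cover noise on the resource and admissible priors. The full $SU(2)$ game has no exact potential, so its phase diagram under logit choice is a nonequilibrium problem, which we do not address.

## Appendix A: One-site estimates

We prove Lemma 1. Write a Stinespring isometry of $\Lambda$ as

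$$
|0\rangle\mapsto|0\rangle\xi_0+|1\rangle\xi_1,\qquad|1\rangle\mapsto|0\rangle\xi_0'+|1\rangle\xi_1',
$$

with $\|\xi_1\|^2=s_0$ and $\|\xi_0'\|^2=s_1$. Condition (3) gives $\xi_0\perp\xi_1$, $\xi_0'\perp\xi_1'$ and $r=|\langle\xi_0,\xi_1'\rangle|$. The isometry property gives $k=2|\langle\xi_0,\xi_0'\rangle|=2|\langle\xi_1,\xi_1'\rangle|$.

Define $\theta\in[0,1]$ by $r^2=\theta(1-s_0)(1-s_1)$, with $\theta=0$ if the product vanishes. Bessel's inequality, applied to $\xi_0$ and to $\xi_1'$, gives

$$
k^2\le4(1-\theta)M,\qquad M=\min\{s_1(1-s_0),\,s_0(1-s_1)\}.
$$

*Part (a).* Each of $s_0$, $s_1$ and $1-\theta$ is at most $1-r^2\le2d$. The bound on $k$ follows.

*Part (b).* We have $v\le\theta v_1+(1-\theta)v_2$, where

$$
v_1=2gy+J(y^2+\chi w^2)+2\mu t(1-s_0)(1-s_1),\qquad v_2=2gy+J(y^2+\chi w^2+4tM).
$$

Put $b=2(1+m)s_0(1-s_0)+2(1-m)s_1(1-s_1)$. Then $y^2+(1-m^2)w^2=1-b$, so

$$
v_c-v_2=2(|g|-gy)+J(1-\tau)w^2+J(b-4tM).\tag{A1}
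$$

The arithmetic–geometric mean inequality gives $b\ge4\sqrt{1-m^2}\,M$. Positivity of $\varrho$ gives $t^2\le(1+\tau)^2/4-m^2\le1-m^2$. Thus every term of (A1) is nonnegative.

The function $v_1$ is quadratic in $(s_0,s_1)$, and the coefficients of $s_0^2$ and $s_1^2$ are at least $J\chi$. It equals $v_q$ at $(0,0)$, and it equals $v_2\le v_c$ at the other three corners of the unit square. Comparing it with its bilinear interpolation gives

$$
v_1\le v_c+\Delta(1-s_0)(1-s_1)-J\chi\,[s_0(1-s_0)+s_1(1-s_1)].\tag{A2}
$$

Equations (A1) and (A2) give $v\le v_c+\Delta r^2$.

*Part (c).* Here $|m|<1$, and $\Delta<2\mu t$ implies $g\ne0$ or $\tau<1$. If $g\ne0$, then (A1) vanishes only when $|y|=1$. If $\tau<1$, it vanishes only when $w=b=0$. In both cases $v_2<v_c$ except at resets.

Take a strategy in $\mathcal A$, say with $s_0\ge1/2$. If $\theta=0$, then $v\le v_2<v_c$. If $\theta>0$, then $s_0<1$, and (A2) with $\Delta<J\chi/2$ gives $v_1<v_c$. Hence $v<v_c$ on $\mathcal A$.

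A maximizer that is not a reset must have $\theta=1$ and $v_1=v_*$. By (A2) it has $s_0=s_1=0$ and $r=1$, so it is a phase gate.

*Part (d).* Evaluate $F$ at zero phases. By (a), $|F-F_{\mathbf 1}|=O(d)$, which gives the upper bound. By (6),

$$
\mathcal D(\zeta,\zeta')=\tfrac12(v_q-v)+\tfrac12|F-F_{\mathbf 1}|^2+O(dd').
$$

It suffices to bound the first two terms below by a constant times $d$.

For $p\le p_1$, both $t$ and $\chi$ are bounded away from zero. Since $v_q-v_2=2\mu t$ at $s_0=s_1=0$, there is $d_1\in(0,1/4]$ such that $v_q-v_2\ge\mu t$ whenever $d\le d_1$. Choose $\epsilon_0\le\min(J\chi/4,\ \mu td_1^2)$ uniformly in $p\le p_1$.

If $d\le d_1$, then (A2) gives $v_q-v_1\ge J\chi(s_0+s_1)/4$. Hence

$$
v_q-v\ge c\,[\theta(s_0+s_1)+1-\theta]\ge c\,(1-r^2)\ge c\,d.
$$

If $d>d_1$, the two terms together are at least $-\epsilon_0/2+\mu td^2\ge\mu td_1d/2$. ∎

## Appendix B: Weak dilution of the XY model

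We prove (X4). For couplings $K_e\ge0$, let $\Xi$ be the XY partition function and $\mathcal G=\langle\cos(\varphi_0-\varphi_x)\rangle$. Ginibre's duplication argument [15] expresses $\Xi^2\,\partial\mathcal G/\partial K_e$ as a power series in the couplings with nonnegative coefficients. This quantity is therefore nondecreasing in every coupling.

Take couplings $K'\omega_i\omega_j$ with $K'\le K+1$. As one $\omega_i$ varies in $[0,1]$, $\Xi$ changes by a factor of at most $e^{4K'}$. So $\partial\mathcal G/\partial K_e$ is at most $e^{8K'}$ times its value at $\omega_i=1$, and

$$
\mathcal G|_{\omega_i=1}-\mathcal G|_{\omega_i=0}\le K'e^{8K'}\sum_{j\sim i}\omega_j\,\frac{\partial\mathcal G}{\partial K_{ij}}\Big|_{\omega_i=1}.
$$

Let $h(q,K')$ be the mean of $\mathcal G$ over independent Bernoulli$(q)$ variables $\omega_i$. Averaging and summing over $i$ gives

$$
q\,\partial_qh\le A\,\partial_{K'}h,\qquad A=2(K+1)e^{8(K+1)}.
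$$

Hence $h(e^{-s/A},K+s)$ is nondecreasing for $s\in[0,1]$. This proves (X4) for any $\epsilon$ with $2\epsilon\le1-e^{-1/A}$. ∎
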